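\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Jensen's force as entropic repulsion: the large-connectivity equation of state of a two-dimensional excitatory--inhibitory network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks of excitatory and inhibitory binary neurons with a threshold-linear response have a noise-induced phase of low activity, which gives way to high activity near the mean-field coupling $\gamma_c$. Buend\'ia et al.\ left the nature of this second transition open. We determine its equation of state on the square lattice, for a fixed inhibitory fraction in $(0,1/2)$, as the connectivity $k$ tends to infinity. Suppose that $\kappa^{-1}\ln(1/|\gamma/\gamma_c-1|)\to a\in(0,\infty]$, where $\kappa$ is explicit and of order $\sqrt k$. Then self-sustained translation-invariant stationary states exist for large $k$. In all of them the activity converges to $\sin^2\min(a,\pi/4)$ below $\gamma_c$ and to $\cos^2\min(a,\pi/4)$ above it. The annealed approximation, and lattices of dimension three or more, give instead vanishing activity below $\gamma_c$ for every finite $a$. In the same limit the planar states are both asynchronous and scale-free: any fixed number of neurons become independent, while the increments of the firing rate are those of a massless Gaussian field over distances exponentially large in $\sqrt k$. The proof treats Jensen's force as the repulsion of a rough interface by two walls, and uses neither detailed balance nor monotonicity.
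\end{abstract}

Spontaneous cortical activity has two standard descriptions. In the first, excitation and inhibition balance, and neurons fire irregularly and almost independently; this is the \emph{asynchronous state} \cite{vVS,Renart}. In the second, the cortex lies near a phase transition, and its fluctuations have no characteristic scale \cite{BP,RMP}. Both have experimental support, so one would like to know how a single network can display both \cite{Dahmen}.

Buend\'ia, Villegas, di Santo, Vezzani, Burioni and Mu\~noz \cite{B} studied this question in a minimal network of excitatory and inhibitory (E/I) neurons, adapted from \cite{Larremore}. Between quiescence and high activity they found a low-activity intermediate (LAI) phase. They traced it to the rectification of input fluctuations, which they named \emph{Jensen's force}. At the lower boundary of this phase they measured branching-process exponents. The upper boundary, at the mean-field coupling $\gamma_c$, leads from low to high activity. They left open its nature, its bearing on the criticality hypothesis, and the behavior of the model in low dimension. Their theory is the annealed approximation, in which inputs are redrawn at every step. Later simulations of a continuous-time variant found qualitatively the same phase diagram on planar lattices as on annealed networks \cite{Corral}.

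Here we compute the activity across the upper boundary on a two-dimensional sheet, the geometry of the cortex, in the limit of large connectivity. The answer is a sine-squared law, and the annealed approximation misses even the scale on which it holds. The reason is that the firing rate is an interface confined between walls at $0$ and $1$. Jensen's force acts only where the interface touches a wall. In the plane such contacts are built up by fluctuations on many length scales, and they are far more frequent than independent inputs would allow.

The closest earlier work concerns entropic repulsion \cite{BEF}. For the planar Gaussian free field, the repulsion height is known sharply \cite{BDG,Sharp}, as is the mass generated by two walls \cite{Sakagawa}. Dynamical versions have been studied for Ginzburg--Landau interfaces \cite{DN} and for the serial harness above a wall \cite{FFNV}, whose update rule is the nearest to ours. These works rely on a Gibbs measure or on an order-preserving dynamics with additive noise. The E/I network has no known Gibbs measure, inhibition destroys the ordering, and the noise depends on the state and vanishes at the walls. The idea that planar local averages diffuse in the logarithm of the scale comes from the voter model \cite{CG} and the nonlinear stochastic heat equation \cite{DG}. Coexistence for certain planar perturbations of the voter model was proved in \cite{CMP}. Our main new tool is a spectral positivity property of the stationary state seen from a contact point, which replaces monotonicity.

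\section{Models and Results}

\subsection{Minimal model on a sheet}

Fix a rational $\alpha\in(0,1/2)$. Each site of $\Z^2$ carries a column of $m$ binary neurons, of which $\alpha m$ are inhibitory and the rest excitatory. We assume that $\alpha m$ is an integer and that $(1-2\alpha)m\ge2$. A neuron at $x$ receives input from all neurons in $x+B$, where $B=\{-R,\dots,R\}^2$ and $R\ge1$. The network is therefore hyper-regular in the sense of \cite{B}, with connectivity $k=m|B|$.

The dynamics is that of \cite{B}. Let $E_t(x)$ and $I_t(x)$ count the active excitatory and inhibitory neurons at $x$. At time $t+1$ the neurons at $x$ are active independently, with probability
\begin{equation}\label{model}
u_t(x)=f(\Lambda_t(x)),\qquad \Lambda_t(x)=\frac\gamma k\sum_{y\in x+B}\big(E_t(y)-I_t(y)\big),
\end{equation}
where $f(\Lambda)=\min(1,\max(0,\Lambda))$. We write
\[
\gamma_c=\frac1{1-2\alpha},\qquad \gamma=(1+\eps)\gamma_c,\qquad
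\kappa=(1-2\alpha)\sqrt{\frac{2\pi(k-m)}3}.
\]
Limits are taken as $k\to\infty$, with $m$ and $R$ otherwise arbitrary. This covers both large columns at short range and small columns at long range.

The firing rate $u_t$ is a Markov chain. The configuration $u\equiv0$ is absorbing, and so is $u\equiv1$ if $\eps\ge0$. A \emph{self-sustained state} is a translation-invariant stationary law that gives no mass to absorbing configurations. We run it for all $t\in\Z$ and write $\av\cdot$ for its expectations. The mean fraction of active neurons is $\av u$.

\subsection{Annealed networks and high dimensions}

The annealed theory looks for solutions of $s=\E f(\Lambda)$, where the $k$ inputs are independently active with probability $s$. The model \eqref{model} can also be defined on $\Z^d$, with $B=\{-R,\dots,R\}^d$. In both cases the activity stays near zero until $\gamma_c-\gamma$ is exponentially small in $k$.

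\begin{proposition}\label{annealed}
Let $-1/2\le\eps<0$ and $\ln(1/|\eps|)=o(k)$. Then every annealed fixed point tends to $0$. So does the mean activity of every translation-invariant stationary law on $\Z^d$, for fixed $d\ge3$. On $\Z^2$ the latter conclusion holds if $\ln(1/|\eps|)=o(\sqrt k)$.
\end{proposition}

The proof is in the Supplementary material (SI-6).

\subsection{Beyond the annealed approximation: the equation of state}

From now on $d=2$, the sign of $\eps$ is fixed, and
\begin{equation}\label{regime}
\frac1\kappa\ln\frac1{|\eps|}\to a\in(0,\infty],\qquad b:=\min(a,\pi/4).
\end{equation}
The case $\gamma=\gamma_c$ is included, with $a=\infty$.

\begin{theorem}\label{main}
Assume \eqref{regime}. Self-sustained states exist for all large $k$. For every choice of such states, $u_0(0)$ converges in probability to
\begin{equation}\label{law}
s=\begin{cases}\sin^2b&\text{if }\gamma\le\gamma_c,\\ \cos^2b&\text{if }\gamma\ge\gamma_c.\end{cases}
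\end{equation}
Moreover, $\av{|f(\Lambda)-\Lambda|}=e^{-(b+o(1))\kappa}$.
\end{theorem}

Thus an activity $s\in(0,1/2)$ is reached at
\[
1-\gamma/\gamma_c=\exp\big(-(1+o(1))\,\kappa\arcsin\sqrt s\big),
\]
where the annealed theory still predicts vanishing activity. On this scale the passage from low to high activity is continuous, and states of different limiting activity do not coexist.

\subsection{Jensen's force}

Let $P$ denote averaging over $x+B$, and put $Q_t=\gamma_c(E_t-I_t)/m$, so that $\Lambda_t=(1+\eps)PQ_t$. Given the past, $\xi_{t+1}=Q_{t+1}-u_t$ is centered, independent across sites, and has variance $\eta u_t(1-u_t)$, where $\eta=\gamma_c^2/m$. With $J_t=f(\Lambda_t)-\Lambda_t$ we obtain the exact equation
\begin{equation}\label{spde}
u_{t+1}=Pu_t+P\xi_{t+1}+\eps PQ_{t+1}+J_{t+1}.
\end{equation}
This is a heat equation with Wright--Fisher noise and two walls: $J>0$ only where $u=0$, and $J<0$ only where $u=1$. When $\av\Lambda\in[0,1]$, the mean $\av J$ is Jensen's force as defined in \cite{B}. Write $J=J^+-J^-$ and $w=\av{|J|}$. Stationarity gives
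\begin{equation}\label{balance}
\av J=-\eps\av u .
\end{equation}

A heuristic explains \eqref{law}. Follow the average $P^ru_{-r}(0)=\sin^2\theta$ as $r=e^{\tau\kappa}$ decreases to $1$. The angle $\theta$ diffuses with variance $1/(2\kappa)$ per unit of $\tau$. Starting from scale $\tau$, it reaches the lower wall with probability about $e^{-\kappa\theta^2/\tau}$. Contacts matter over $e^{\tau\kappa}$ time steps when this probability exceeds $e^{-\tau\kappa}$, that is, when $\theta<\tau$. So the effective walls at scale $\tau$ lie at $\sin^2\tau$ and $\cos^2\tau$. They move inward until the drift takes over at $\tau=a$, or until they meet at $\tau=\pi/4$.

The proof rests on three statements, all under \eqref{regime}. The first limits how far the walls can push.

\begin{proposition}\label{upper}
Take self-sustained states for which $\kappa^{-1}\ln(1/w)\to T<\infty$, $|\eps|=O(w)$, and $(\av{J^-}-\eps\av{u^2})/w\to\zeta$. Then $\min(\zeta,1/2)\le\sin^2\min(T,\pi/4)$.
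\end{proposition}

The second shows that contacts are at least as frequent as the heuristic predicts.

\begin{proposition}\label{lower}
Fix $\tau\in(0,a)$ and $\mathcal I=[s_-,s_+]\subset(0,1/2]$ with $\arcsin\sqrt{s_+}<\tau$. Let $n=\lceil e^{\tau\kappa}\rceil$. Uniformly over initial configurations with $P^nu_0(0)\in\mathcal I\cup(1-\mathcal I)$,
\[
\E\sum_{t=1}^{2n}P^{2n-t}|J_t|(0)\ge e^{-o(\kappa)}.
\]
\end{proposition}

The third shows that silent and saturated regions are invaded.

\begin{proposition}\label{survive}
Self-sustained states exist for large $k$. There are $s_0>0$ and integers $N\le e^{b\kappa/2}$ such that, uniformly over these states, $\Pb(s_0\le P^Nu_0(0)\le1-s_0)\to1$.
\end{proposition}

These are proved in SI-1, SI-2 and SI-3. Theorem~\ref{main} is deduced in SI-4.

\subsection{Asynchronous and critical features}

For a finitely supported function $\varphi_t(x)$ of total sum zero, define
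\[
\Phi_j=\sum_{t\ge j}P^{t-j+1}\varphi_t,\qquad V(\varphi)=\eta\sum_{j\in\Z}\|\Phi_j\|_2^2 .
\]
This is the stationary variance of $\sum\varphi_t(x)v_t(x)$ for the massless linear equation $v_{t+1}=P(v_t+\text{white noise of variance }\eta)$. Its equal-time spectrum behaves as $8\pi/(\kappa^2|q|^2)$ at small wave number $q$.

\begin{theorem}\label{fluct}
Assume \eqref{regime}, take any self-sustained states, and let $s$ be given by \eqref{law}.

\textup{(i)} The states of any fixed number of distinct (neuron, time) pairs converge in law to independent Bernoulli$(s)$ variables.

\textup{(ii)} Fix $\tau\in(0,b)$. Let $\varphi$ have sum zero, $\|\varphi\|_1\le2$ and $V(\varphi)\ge\kappa^{-3}$, and let it be supported in $\{0\le t\le e^{\tau\kappa},\ |x|\le e^{\tau\kappa/2}\}$. Then
\[
V(\varphi)^{-1/2}\sum_{t,x}\varphi_t(x)u_t(x)\ \Rightarrow\ \mathcal N(0,s(1-s)).
\]
In particular, if $\kappa^{-1}\ln|x|^2\to\tau$ and $\kappa^{-1}\ln t\to\tau$, then $\sqrt\kappa\,(u_0(x)-u_0(0))$ and $\sqrt\kappa\,(u_t(0)-u_0(0))$ each converge in law to $\mathcal N(0,4\tau s(1-s))$.
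\end{theorem}

The proof is in SI-5.

\section*{Conclusions and Discussion}

At large connectivity, the upper boundary of the LAI phase on a sheet is governed by the repulsion of a rough interface from two walls. The range, the column size and the inhibitory fraction enter the equation of state only through $\kappa$. The dimension enters more strongly: by Proposition~\ref{annealed}, the rise of activity described by \eqref{law} does not occur for $d\ge3$.

Theorem~\ref{fluct} gives one precise way in which the two descriptions of cortical activity are compatible. A recording of a few neurons sees independent, irregular spike trains. The underlying rate has weak, logarithmically correlated fluctuations with dynamic exponent $2$. These fluctuations vanish at a typical site, but their rare excursions to the walls set the mean activity.

The results are asymptotic, concern a very narrow window of couplings, and use the linearity of $f$ on $[0,1]$. We do not prove that the self-sustained state is unique at finite $k$, nor that correlations decay beyond the scales in Theorem~\ref{fluct}. We do not address the lower boundary of the LAI phase.

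\section*{Methods}

Constants $c,C>0$ may depend on $\alpha$ and on the fixed parameters of a statement, but not on $m$ or $R$. We write $(\varphi,v)=\sum_x\varphi(x)v(x)$. Let $D=R(R+1)/3$ be the variance of one coordinate of a uniform point of $B$. Then $\eta=8\pi D/\kappa^2$ and $\kappa^2\asymp k\asymp Dm$. Also $|Q|\le\gamma_c$ and $|J|\le C$.

\subsection*{Heat kernel}

Let $p_r$ be the kernel of $P^r$ and $\hat p$ the Fourier transform of $p_1$. Since $\hat p$ is a product of two normalized Dirichlet kernels, $-1/2\le\hat p\le1$ and $|\hat p(q)|\le e^{-c\min(1,D|q|^2)}$. Moreover $\hat p(q)=1-D|q|^2/2+O(D^2|q|^4)$ and $\int\hat p^2\le C/D$. Fourier inversion gives, uniformly in $R$,
\begin{equation}\label{llt}
\|p_r\|_\infty\le\frac C{Dr},\qquad \sup_x\Big|2\pi Dr\,p_r(x)-e^{-|x|^2/(2Dr)}\Big|\to0\quad(r\to\infty).
\end{equation}
Chebyshev and Cauchy--Schwarz give $p_{2r}(0)\ge c/(Dr)$. Set $g_r=\eta p_{2r}(0)$ and define the probability kernel $h_r=p_r^2/p_{2r}(0)$. Then
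\begin{equation}\label{g}
g_r\asymp\frac1{\kappa^2r},\qquad \kappa^2rg_r\to2\quad(r\to\infty),\qquad h_r\le Cp_r .
\end{equation}
Each one-dimensional factor of $p_j$ is unimodal, so a unit shift changes $p_j$ by at most $C/\sqrt{Dj}$ in $\ell^1$. Hence
\begin{equation}\label{smooth}
\|p_j(\cdot-x)-p_{j+i}\|_1\le C\big(|x|/\sqrt D+\sqrt i\big)/\sqrt j .
\end{equation}

\subsection*{Noise}

Each $\xi_{t+1}(x)$ is a sum of $m$ centered Bernoulli variables multiplied by $\pm\gamma_c/m$. Given the past, and with $u=u_t(x)$, the Hoeffding and Bennett bounds read
\begin{equation}\label{mgf}
\ln\E e^{v\xi_{t+1}(x)}\le\min\Big(\frac{\eta v^2}8,\ \frac{\eta v^2}2\,u(1-u)\,e^{\gamma_c|v|/m}\Big).
\end{equation}
For $M=\sum_t(\varphi_t,\xi_t)$ with deterministic coefficients, call $\eta\|\varphi\|_2^2$ the \emph{size} of $M$. By \eqref{mgf}, $M$ is sub-Gaussian with variance parameter at most its size.

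We also use Freedman's inequality \cite{Freedman}. A martingale started at $0$, with jumps at most $\Delta$ and predictable quadratic variation at most $v$, ever exceeds $x$ in absolute value with probability at most $2e^{-x^2/(2v+2\Delta x)}$. We apply it by revealing neurons one at a time.

Iterating \eqref{spde} gives
\begin{equation}\label{duh}
u_t=P^nu_{t-n}+\sum_{r=1}^nP^r\xi_{t+1-r}+\sum_{r=0}^{n-1}P^r(J+\eps PQ)_{t-r}.
\end{equation}
In a translation-invariant stationary state it follows that
\begin{equation}\label{flat}
\av{|u_0(0)-P^nu_{-n}(0)|}\le C\kappa^{-1}\sqrt{\ln2n}+Cn(w+|\eps|).
\end{equation}

Exchanging active and silent neurons maps $(u,\xi,J)$ to $(1-u,-\xi,-J)$. This preserves the dynamics apart from the term $\eps PQ$. Where we appeal to \emph{symmetry}, that term is used only through the bound $\gamma_c|\eps|$.

\subsection*{The state seen from a contact point}

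In a translation-invariant stationary state with $w>0$, let $\sigma$ be the sign of $J_0(0)$ and put $\hat\E X=\av{|J_0(0)|X}/w$. Suppose that $\av{e^{\pm M-V}}\le1$ for both signs. Jensen's inequality gives
\begin{equation}\label{palm}
\hat\E[\sigma M-V]\le\ln\hat\E e^{\sigma M-V}\le\ln(C/w).
\end{equation}
Applying this to multiples of a noise functional $M$ of size $v$, and optimizing, gives
\begin{equation}\label{palm2}
|\hat\E\,\sigma M|\le C\sqrt{v\ln(C/w)} .
\end{equation}

\section*{Supplementary material}

\subsection*{SI-1\quad How far the walls can push}

We prove Proposition~\ref{upper}. Define
\[
z_r=-\hat\E\Big[\sigma\sum_{j=1}^rP^j\xi_{1-j}(0)\Big],\qquad
y_r=\hat\E\big[\sigma\big((h_r,u_{-r})-u_0(0)\big)\big].
\]
Here $z_r$ is the mean displacement toward the wall caused by the last $r$ steps of noise. The quantity $y_r\in[0,1]$ is the mean distance from that wall at scale $r$.

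By \eqref{g} and \eqref{palm2}, $|z_r-z_{r'}|^2\le C(1+|\ln(r/r')|)/\kappa$ and $z_1\to0$. Pass to a subsequence along which $z_{\lfloor e^{\tau\kappa}\rfloor}\to z(\tau)$ locally uniformly and $y_{\lfloor e^{\tau\kappa}\rfloor}\to y(\tau)$ weak-$*$ in $L^\infty$. The function $z$ is continuous and $z(0)=0$.

As is usual for reflected equations \cite{NP}, we subtract the stochastic convolution. Put $\lambda=w/\kappa$, $\rho=1-\lambda$ and $n=\lfloor1/\lambda\rfloor=e^{(T+o(1))\kappa}$. Define
\[
Z_t=\sum_{j\ge1}\rho^{j-1}P^j\xi_{t+1-j},\qquad K=u-Z,\qquad(\mathcal LK)_t=K_t-\rho PK_{t-1}.
\]
Then $\av{Z^2}=O(1/\kappa)$, and \eqref{spde} becomes
\begin{equation}\label{LK}
(\mathcal LK)_t=J_t+\eps PQ_t+\lambda Pu_{t-1}.
\end{equation}
Since $Pu\in[0,1]$, we have $|J|\le|P\xi|+\gamma_c|\eps|$. Thus $|J|>\kappa^{-1/4}$ has probability at most $2e^{-c\kappa^{3/2}}=o(w)$. It follows that
\begin{equation}\label{J2}
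w\to0,\qquad\av{J^2}=o(w),\qquad\av{(\mathcal LK)^2}=o(w).
\end{equation}

\paragraph{Step 1: $z(T)\ge\zeta$.}
Cauchy--Schwarz and stationarity give $\av{K\mathcal LK}\ge0$. Both $K-u$ and $PQ-u$ tend to $0$ in $L^2$. So \eqref{LK} gives $\av{JK}\ge-\eps\av{u^2}-o(w)$. Since $\av{Ju}=-\av{J^-}$,
\[
-\hat\E\,\sigma Z_0(0)=\frac{\av{JK}+\av{J^-}}w\ge\zeta-o(1).
\]
The difference $Z_0(0)-\sum_{j\le n}P^j\xi_{1-j}(0)$ has size $O(\kappa^{-2})$. By \eqref{palm2} the left side above is $z_n+o(1)$, which proves the claim. The proposition follows if $T=0$, and is trivial if $\zeta\le0$. Assume from now on that $T>0$ and $\zeta>0$.

\paragraph{Step 2: spectral positivity.}
We claim that
\begin{equation}\label{dom}
\int_0^\tau y\le\int_0^\tau z\qquad(0<\tau<T).
\end{equation}
Let $\nu=1-e^{-\tau\kappa}$, $G=\sum_{r\ge1}\nu^rg_r$ and $A_r=\nu^rg_r/G$. Define the averaging operator $(AK)_t=\sum_rA_r\,h_r*K_{t-r}$. At frequency $\omega$ and wave number $q$, the symbols of $\mathcal L$ and $A$ are
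\[
\hat{\mathcal L}=1-\rho\hat p(q)e^{-i\omega},\qquad
\hat A=\frac\eta G\int\sum_{r\ge1}(\chi e^{-i\omega})^r\frac{dq'}{(2\pi)^2},\qquad\chi=\nu\hat p(q')\hat p(q-q').
\]
Therefore $\operatorname{Im}(1-\hat A)=H\sin\omega$, where
\[
H=\frac\eta G\int\frac{\chi}{|1-\chi e^{-i\omega}|^2}\frac{dq'}{(2\pi)^2}\ \ge\ -\frac{4\nu g_1}G\ \ge\ -4 .
\]
Here we used $\chi\ge-1/2$ and $\int|\chi|\,dq'/(2\pi)^2\le\nu p_2(0)$.

Since $|\hat A|\le1$, both $\hat{\mathcal L}$ and $1-\hat A$ have nonnegative real part. Also $|\hat{\mathcal L}|\ge|\sin\omega|$. If $\hat p(q)\ge0$, it follows that
\[
\operatorname{Re}\big[\overline{\hat{\mathcal L}}\,(1-\hat A)\big]\ge\rho\hat p(q)H\sin^2\omega\ge-4|\hat{\mathcal L}|^2 .
\]
If $\hat p(q)<0$, then $|\hat{\mathcal L}|\ge1/2$, and the left side is at least $-2|\hat{\mathcal L}|\ge-4|\hat{\mathcal L}|^2$. Integrate against the spectral measure of the stationary field $K$. By \eqref{J2},
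\[
\av{\mathcal LK\,(K-AK)}\ge-4\av{(\mathcal LK)^2}=-o(w).
\]

Fix $\tau<\tau'<\tau''<T$. The weights $A_r$ with $r>e^{\tau'\kappa}$ have total mass $o(1)$. For the other $r$, use \eqref{flat} and \eqref{smooth} to compare both $(h_r,u_{-r})$ and $u_0(0)$ with $P^ju_{-j}(0)$, where $j=\lceil e^{\tau''\kappa}\rceil$. This shows that $\av{|u-Au|}\to0$, and hence $\av{|K-AK|}\to0$. By \eqref{LK} and $|\eps|=O(w)$, we conclude that $\av{J(AK-K)}\le o(w)$. Equivalently,
\[
\sum_rA_ry_r\le\sum_rA_r\,\hat\E\big[\sigma\big((h_r,Z_{-r})-Z_0(0)\big)\big]+o(1).
\]
The expectations on the right are bounded, by \eqref{palm2}. For $r\le e^{\tau'\kappa}$ the product $\lambda r$ is exponentially small. Up to a functional of exponentially small size, we then have
\[
(h_r,Z_{-r})-Z_0(0)=-\sum_{j=1}^rP^j\xi_{1-j}(0)+\sum_{j\ge1}\rho^{j-1}\big(P^j(h_r-p_r),\xi_{1-r-j}\big).
\]
Use $\|\cdot\|_2^2\le\|\cdot\|_\infty\|\cdot\|_1$ and \eqref{llt}--\eqref{smooth}. The last sum has size at most
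\[
C\kappa^{-2}\sum_{j\ge1}\frac{\min(1,\sqrt{r/j})}{j+r}\le C\kappa^{-2}.
\]
So \eqref{palm2} gives $\sum A_ry_r\le\sum A_rz_r+o(1)$. By \eqref{g}, the limit of this inequality is \eqref{dom}.

\paragraph{Step 3: the cost of a contact.}
Let $\theta_T=\arcsin\sqrt{\min(\zeta,1/2)}$ and $0<\theta_0<\theta_T$. On $[0,T]$ define
\[
\beta=\frac{\theta_T-\theta_0}T,\qquad\theta(\tau)=\theta_0+\beta\tau,\qquad\psi=\frac{2\beta}{\sin2\theta}.
\]
Write $\psi_r=\psi(\min(\kappa^{-1}\ln r,T))$. By the second bound in \eqref{mgf}, inequality \eqref{palm} applies to
\[
M=-\kappa\sum_{r\le n}\psi_rP^r\xi_{1-r}(0),\qquad
V=\Big(1+\frac C\kappa\Big)\frac{\kappa^2}2\sum_{r\le n}\psi_r^2g_r\big(h_r,u_{-r}(1-u_{-r})\big).
\]
When $J_0(0)\ne0$, the variable $Y=\sigma(u_{-r}(x)-u_0(0))$ equals $u_{-r}(x)$ or $1-u_{-r}(x)$. For every angle $\theta$ we have $Y(1-Y)\le\sin^4\theta+Y\cos2\theta$. Insert this in $V$, divide \eqref{palm} by $\kappa$, sum by parts and pass to the limit:
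\[
\psi(T)z(T)-\int_0^T\psi'z-\int_0^T\psi^2\sin^4\theta-\int_0^T\psi^2\cos(2\theta)\,y\le T .
\]
The function $-\psi'=\psi^2\cos2\theta$ is nonnegative and nonincreasing. By \eqref{dom}, the second and fourth terms on the left have a nonnegative sum. Step 1 gives $\psi(T)z(T)\ge\beta\tan\theta_T$. Hence
\[
T\ge\beta\tan\theta_T-\beta\int_{\theta_0}^{\theta_T}\tan^2\theta\,d\theta\ge\beta\theta_T .
\]
Letting $\theta_0\downarrow0$ gives $\theta_T\le T$. \qed

\subsection*{SI-2\quad Frequency of contacts}

We prove Proposition~\ref{lower}. By symmetry assume $P^nu_0(0)\in\mathcal I$. Choose a compact interval $\mathcal I'\subset(0,0.6]$ that contains $\mathcal I$ in its interior and satisfies $\arcsin\sqrt{\max\mathcal I'}<\tau$. Fix $\delta>0$. We show that for large $k$, any integer $n\in[e^{\tau\kappa},3e^{\tau\kappa}]$, and any configuration at time $-n$ with $P^nu_{-n}(0)\in\mathcal I'$,
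\begin{equation}\label{point}
\sum_{j=0}^{n-1}\frac n{j+1}\,\E P^j|J_{-j}|(0)\ge e^{-\delta\kappa}.
\end{equation}

This suffices. In the setting of the proposition, \eqref{smooth} gives $P^tu_0(x)\in\mathcal I'$ for $n\le t\le(1+c)n$ and $|x|\le c\sqrt{Dn}$, if $c$ is small. Apply \eqref{point} at each such $(t,x)$ with horizon $t$, and sum with weights $p_{2n-t}(x)/t$. The total weight is bounded below. The sum of the left sides is at most $1+\ln2n$ times the expectation in the proposition.

Suppose that \eqref{point} fails. We steer the rate to the wall by a change of measure, in the spirit of the multiscale arguments for the free field \cite{BDG}. Let $L=\lceil e^{\kappa^{1/8}}\rceil$ and $n_0=\lfloor n/L\rfloor$. Define the target path
\[
\theta_r=\kappa^{-3/4}+\frac\beta\kappa\ln\min(r,n_0),\qquad s_r=\sin^2\theta_r\qquad(1\le r\le n),
\]
with $\beta$ chosen so that $s_n=P^nu_{-n}(0)$. Then $c\le\beta\le1$. For $r\ge2$ put
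\[
\ell_r=\ln(s_r/s_{r-1}),\qquad c_r(x)=\ell_r\,p_r(x)/p_{2r}(0).
\]
We have $(p_r,c_r)=\ell_r$, $\|c_r\|_\infty\le C\ell_r\le C\kappa^{-1/4}/r$ and $\sum\ell_r\le C\ln\kappa$. Also $\ell_r=0$ for $r>n_0$.

Define a law $\tilde\Pb$ by changing the update from time $-r$ to time $-r+1$, for $2\le r\le n$. Where $u=u_{-r}(x)\le3/4$, excitatory neurons fire with probability $u(1-c_r(x)/\gamma_c)$ and inhibitory neurons with probability $u(1+c_r(x)/\gamma_c)$. Then
\begin{equation}\label{tilt}
u_{-r+1}=P\big(u_{-r}-c_ru_{-r}\one_{u_{-r}\le3/4}+\tilde\xi_{-r+1}\big)+(J+\eps PQ)_{-r+1}.
\end{equation}
Under $\tilde\Pb$ the noise $\tilde\xi$ is centered, has conditional variance at most $C\eta u$, and obeys the first bound in \eqref{mgf}.

Let $\Omega_r$ be the event that, for every integer $i\ge0$,
\[
\sum_{j\in[2^i,2^{i+1}),\ r\le j<n}P^j|J_{-j}|(0)\le\kappa^{-10}.
\]
It is determined at time $-r$, and $\Omega_r\subset\Omega_{r+1}$. Since $\tau<a$, on $\Omega_r$ we have
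\begin{equation}\label{nopush}
\sum_{j=r}^{n-1}P^j|(J+\eps PQ)_{-j}|(0)\le C\kappa^{-9}.
\end{equation}

\paragraph{Step 1: the steered heat kernel.}
For $r\le j\le n$ define $\phi_{r,r}=p_r$ and $\phi_{r,j}=(1-c_j)P\phi_{r,j-1}$. Thus $0\le\phi_{r,j}\le p_j$. Let $\mu_{r,j}$ be the mass of $\phi_{r,j}$. Uniformly in $r$ and $j$,
\begin{equation}\label{mass}
\|\phi_{r,j}-\mu_{r,j}p_j\|_1=o(\mu_{r,j}),\qquad\mu_{r,j}=(s_r/s_j)^{1+o(1)}.
\end{equation}
To see this, note first that $\mu_{r,j}\ge e^{-C\sum\ell_l}\ge\kappa^{-C}$. Put $i=\max(r,\lfloor j/L\rfloor)$. Since $\sum_{i<l\le j}\|c_l\|_\infty=O(\kappa^{-1/8})$, we have $\|\phi_{r,j}-P^{j-i}\phi_{r,i}\|_1=o(\mu_{r,i})$. If $i=r$, then $P^{j-i}\phi_{r,i}=p_j$. Otherwise \eqref{smooth} and $\phi_{r,i}\le p_i$ put this kernel within $CL^{-1/2}=o(\mu_{r,i})$ of $\mu_{r,i}p_j$. This proves the first assertion. It implies
\[
\mu_{r,j-1}-\mu_{r,j}=(c_j,P\phi_{r,j-1})=(1+o(1))\,\ell_j\,\mu_{r,j-1},
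\]
and the second assertion follows.

\paragraph{Step 2: high columns are negligible.}
Let $j\le n_0$. Iterate \eqref{tilt} from time $-n$ and drop the steering term, which is nonpositive. This bounds $u_{-j}$ above by three terms. The first is $P^{n-j}u_{-n}$, which differs from $s_n\le0.6$ by at most $CL^{-1/2}$ in $\ell^1(p_j)$. The second is the noise, which exceeds $0.05$ at a given site with probability at most $e^{-c\kappa}$. The third has $\ell^1(p_j)$ norm at most $C\kappa^{-9}$ on $\Omega_j$, by \eqref{nopush}. Hence
\[
\tilde\E\big[\one_{\Omega_j}(p_j,\one_{u_{-j}>3/4})\big]\le C\kappa^{-9}.
\]
By Markov's inequality, the event
\[
\mathcal G=\Big\{\sum_j\one_{\Omega_j}(p_jc_j,\one_{u_{-j}>3/4})\le\kappa^{-3}\Big\}
\]
has $\tilde\Pb$-probability $1-o(1)$.

\paragraph{Step 3: the rate follows the target.}
Fix $r$ and let $Y_j=(\phi_{r,j},u_{-j})$ for $j=n,n-1,\dots,r$. By \eqref{mass}, $Y_n=s_r^{1+o(1)}\ge\kappa^{-3/2-o(1)}$. By \eqref{tilt}, $Y_j-Y_n$ is a martingale with increments $(P\phi_{r,j-1},\tilde\xi_{-j+1})$, plus an error. The error is at most $2\kappa^{-3}$ on $\Omega_r\cap\mathcal G$.

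Stop the martingale once $Y_j>2Y_n$. Restarting the kernel at $\max(r,\lfloor j/2\rfloor)$ gives $\|P\phi_{r,j-1}\|_\infty\le C\mu_{r,j}/(Dj)$. So the predictable quadratic variation is at most
\[
\frac{CY_n}{\kappa^2}\sum_{j=r+1}^n\frac{(\theta_r/\theta_j)^{3/2}}j\le\frac{CY_n\theta_r}\kappa\le\kappa^{-1/5}Y_n^2 .
\]
Single-neuron jumps are $O(\kappa^{-2})$. Apply Freedman's inequality at level $\kappa^{-1/20}Y_n$. Outside an event of $\tilde\Pb$-probability $2e^{-c\kappa^{1/10}}$, we obtain
\begin{equation}\label{track}
P^ru_{-r}(0)=Y_r=s_r^{1+o(1)}\quad\text{on }\Omega_r\cap\mathcal G,
\end{equation}
where the $o(1)$ is uniform in $r$.

\paragraph{Step 4: the cost of steering.}
Let $W_r$ be $\ln(d\tilde\Pb/d\Pb)$ for the history up to time $-r$. Put $\Theta(u)=\one_{u\le3/4}\,u/(1-u)$. A neuron updated from time $-j$ contributes to $W$ a term with conditional $\tilde\Pb$-mean $(1+o(1))c_j(x)^2\Theta(u)/(2\gamma_c^2)$. Its second moment is at most $C$ times this mean. The whole update therefore has conditional mean $(1+o(1))e_j$, where
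\[
e_j=\frac{\ell_j^2}{2g_j}\big(h_j,\Theta(u_{-j})\big).
\]
For $j\le n_0$, the factor $\ell_j^2/(2g_j)$ is at most $C/(j\theta_j^2)$. By \eqref{g} it is asymptotic to $\beta^2\cot^2\theta_j/j$ as $j\to\infty$.

Fix a small $\delta'>0$. By \eqref{track} and $h_j\le Cp_j$, we have $\tilde\E[e_j\one_{\Omega_j\cap\mathcal G}]\le C/(j\sqrt{\theta_j})$. These bounds sum to at most $C\kappa\sqrt{\delta'}$ over the $j$ with $\theta_j<\delta'$.

For $\theta_j\ge\delta'$ and $j\le n_0$, iterate \eqref{tilt} from time $-jL$. The steering contributes $O(\kappa^{-1/8})$, the noise is $O(\kappa^{-1/2})$ in $L^2$, and \eqref{nopush} bounds the last term. Use \eqref{smooth}, \eqref{track} at $jL$, and $s_{jL}=s_j+o(1)$. We get, uniformly in these $j$,
\[
\tilde\E\big[\one_{\Omega_j\cap\mathcal G}\,(h_j,|u_{-j}-s_j|)\big]\to0 .
\]
Since $\Theta(s_j)=\tan^2\theta_j$ and $\delta'$ is arbitrary, the two ranges together give
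\[
\tilde\E\sum_j\one_{\Omega_j\cap\mathcal G}\,(e_j-\beta^2/j)^+=o(\kappa).
\]
The martingale part of $W$, stopped before its compensator exceeds $2\ln n$, has variance $O(\kappa)$. Use Doob's inequality and $\beta\le1$. With $\tilde\Pb$-probability $1-o(1)$,
\begin{equation}\label{cost}
W_r\le\ln(n/r)+\delta\kappa/2\quad\text{for every $r$ such that $\Omega_{r+1}$ holds.}
\end{equation}

\paragraph{Step 5: reaching the wall.}
Since \eqref{point} fails, Markov's inequality gives
\[
\sum_{r\in[2^i,2^{i+1})}\Pb(\Omega_{r+1}\setminus\Omega_r)\le\kappa^{10}\,\frac{2^{i+1}}n\,e^{-\delta\kappa}.
\]
Change measure on $\Omega_{r+1}\setminus\Omega_r$ at time $-r$, and sum over the $O(\kappa)$ values of $i$. The $\tilde\Pb$-probability that \eqref{cost} holds and $\Omega_1$ fails is then at most $C\kappa^{11}e^{-\delta\kappa/2}$. Thus $\tilde\Pb(\Omega_1)\to1$. Now \eqref{track} and \eqref{cost} at $r=1$ give
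\[
\Pb\big(\kappa^{-7/4}\le Pu_{-1}(0)\le\kappa^{-5/4}\big)\ge\frac{e^{-\delta\kappa/2}}{2n}.
\]
By \eqref{model}, $u_{-1}$ is $C/R$-Lipschitz. On the displayed event its average over $B$ is small, so it is at most $3/4$ throughout $B$. At the next step, no excitatory neuron in $B$ fires with probability at least $e^{-Ck\kappa^{-5/4}}=e^{-o(\kappa)}$. Independently, some inhibitory neuron in $B$ fires with probability at least $1-e^{-\alpha k\kappa^{-7/4}}\ge1/2$. When both happen, $|J_0(0)|\ge\gamma_c/k-\gamma_c|\eps|\ge\kappa^{-3}$. Hence $n\E|J_0(0)|\ge e^{-\delta\kappa/2-o(\kappa)}$. This contradicts the failure of \eqref{point}. \qed

\subsection*{SI-3\quad Self-sustained activity}

We prove Proposition~\ref{survive} by a block construction. Take $\tau_0\in(0,b/4)$ small, and put
\[
n=\lceil e^{\tau_0\kappa}\rceil,\qquad s_+=\tfrac12\sin^2\tau_0,\qquad s_0=s_+/2,\qquad N=4n\lceil e^{\delta\kappa}\rceil,
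\]
where $\delta\in(0,\tau_0/2)$ is chosen below. Then $N\le e^{2\tau_0\kappa}$. Call $x$ \emph{good} at time $t$ if $P^Nu_t(x)\ge s_0$.

\paragraph{Step 1: good sites spread.}
Let $x$ be good at time $0$, and let $|x'-x|\le\sqrt{DN}$. We claim that $x'$ is good at time $N$ with probability at least $1-e^{-\kappa}$.

Let $U$ be the ball of radius $C_1\sqrt{DN}$ around $x$. Choose the absolute constant $C_1$ so that $P^j\one_U(x')\ge0.9$ for all $j\le2N$. By \eqref{llt} there is $s_-\in(0,s_+/100)$, depending only on $s_+$, such that $P^ju_0\ge3s_-$ on $U$ for $N/2\le j\le2N$. Indeed, a sufficiently large ball on the scale $\sqrt{DN}$ carries half of $P^Nu_0(x)$, and the kernels involved are comparable on it.

For $0\le t_0\le t\le N$ let $Z_{t_0,t}=\sum_{j=t_0+1}^tP^{t-j}(P\xi_j+\eps PQ_j)$. Its drift part is $o(1)$, because $2\tau_0<a$. Its noise part has size at most $C\tau_0/\kappa$. The noise part of $P^nZ_{t_0,t}$ has size at most $C\delta/\kappa$. Choose first $\tau_0$ and then $\delta$ small. A union bound over at most $e^{9\tau_0\kappa}$ triples $(t_0,t,y)$ shows that, with probability at least $1-e^{-3\kappa}$,
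\begin{equation}\label{quiet}
|Z_{t_0,t}(y)|\le0.1,\qquad|P^nZ_{t_0,t}(y)|\le s_-\qquad\text{whenever }|y-x|_\infty\le4RN.
\end{equation}
For each $t_0$, the same probability bound holds conditionally on the history up to $t_0$.

Assume \eqref{quiet} and let $K_t=u_t-Z_{t_0,t}$, so that $K_{t+1}=PK_t+J_{t+1}$. Where $J>0$ we have $K\le0.1$, and where $J<0$ we have $K\ge0.9$. Checking the three signs of $J$ gives
\[
K_{t+1}\wedge0.9\ \ge\ P(K_t\wedge0.9)+J_{t+1}^+ .
\]
Iterate this inequality and its mirror image. At all sites with $|y-x|_\infty\le R(4N-t)$ we obtain
\begin{equation}\label{super}
u_t\ge0.9\,P^{t-t_0}u_{t_0}+Z_{t_0,t},\qquad\sum_{j=t_0+1}^tP^{t-j}|J_j|\le2 .
\end{equation}

For $0\le i<N/(2n)$ define
\[
X_i=\sum_{t=2ni+1}^{2n(i+1)}P^{2N-t}|J_t|(x'),\qquad
\pi_i=P^{2N-2n(i+1)}\one_{\{P^nu_{2ni}\in[s_-,s_+]\}}(x').
\]
By Proposition~\ref{lower}, the conditional mean of $X_i$ at time $2ni$ is at least $e^{-\delta\kappa/4}\pi_i$. We always have $X_i\le Cn$. By \eqref{super}, $X_i\le2$ except with conditional probability $e^{-3\kappa}$. So $X_i\wedge2$ has conditional mean $\bar X_i\ge e^{-\delta\kappa/4}\pi_i-e^{-2\kappa}$.

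The partial products of $\exp(\bar X_i/3-X_i\wedge2)$ form a supermartingale, and $\sum_iX_i\le2$ on \eqref{quiet}. If $\pi_i\ge0.1$ for all $i$ with $2ni\ge N/2$, then $\sum_i\bar X_i\ge e^{\delta\kappa/2}$. Together with \eqref{quiet}, this has probability at most $\exp(2-e^{\delta\kappa/2}/3)$.

We may therefore assume that $\pi_i<0.1$ at some time $t=2ni\in[N/2,N)$. By \eqref{super}, $P^nu_t\ge s_-$ on $U$. So $P^nu_t>s_+$ on a set of weight at least $0.8$, and $P^{2N-t-n}u_t(x')\ge0.8s_+$. Apply \eqref{super} from time $t$, together with \eqref{smooth}:
\[
P^Nu_N(x')\ge0.72s_+-s_--o(1)\ge s_0 .
\]
This proves the claim.

\paragraph{Step 2: comparison with percolation.}
Tile $\Z^2$ by squares of side $RN$, and divide time into periods of length $N$. A square \emph{fails} in a period if it starts with a good site $x$ and some $x'$ with $|x'-x|\le\sqrt{DN}$ is not good at the end. Given the past, this has probability at most $e^{-\kappa/2}$, for $\tau_0$ small. It depends only on the random variables that drive the neurons within sup-distance $4RN$ of the square. The dependency neighborhoods thus have size at most an absolute constant $\Delta$.

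By \cite[Theorem 1.3]{LSS}, such a field of events, each of small probability at most $p$, is dominated by independent events of probability $Cp^{1/\Delta}$. Apply this conditionally in each period. Group the periods into stages of $H=\lceil4\sqrt N\rceil$. Suppose that a square contains a good site at the start of a stage and does not fail during it. Then at the end all its sites are good, and each of its eight neighbors contains a good site.

The squares containing good sites therefore dominate an independent oriented site percolation. Its closed sites have density at most $CHe^{-\kappa/(2\Delta)}$, which tends to $0$ if $\tau_0<1/(4\Delta)$. Started from an infinite set, this percolation converges to its upper invariant measure, whose density tends to $1$ as the density of closed sites tends to $0$ \cite{Durrett,GH}. Consequently, if infinitely many sites are initially good, then
\begin{equation}\label{perc}
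\liminf_{j\to\infty}\Pb\big(P^Nu_{jHN}(0)\ge s_0\big)\ge1-o(1),
\end{equation}
where the $o(1)$ does not depend on the initial configuration. By symmetry the same holds for $1-u$.

\paragraph{Step 3: stationary states.}
Start from $u\equiv1/2$. The chain is Feller on a compact space, so its Ces\`aro averages at multiples of $HN$ have a translation-invariant limit point. Averaging this limit over $HN$ time shifts gives a stationary law. By \eqref{perc} and its mirror image, this law is not concentrated on absorbing configurations. Removing those atoms and normalizing gives a self-sustained state.

Now take any self-sustained state, and call a site \emph{interior} if $0<u<1$ there. A non-absorbing configuration without interior sites has one after a single step, since then $Q_1=u_0$ and $|\eps|=o(1/|B|)$. By translation invariance there are almost surely infinitely many interior sites at time $0$ or at time $1$.

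Since $(1-2\alpha)m\ge2$, the output $Q$ of an interior column can take some fixed value $Q_*\in[1/3,2/3]$. If all nearby interior columns do so repeatedly, the interior set expands by $B$ at each step. At time $N+3$ the rate then equals $(1+\eps)Q_*$ within sup-distance $RN$ of the original site. For fixed $k$ this event has probability bounded below, because $u$ takes finitely many values. Distant attempts are conditionally independent. So at time $N+3$ there are almost surely infinitely many good sites, for both $u$ and $1-u$. Stationarity and \eqref{perc} finish the proof. \qed

\subsection*{SI-4\quad Derivation of the equation of state}

We prove Theorem~\ref{main}. Existence is part of Proposition~\ref{survive}. It suffices to consider subsequences along which $\kappa^{-1}\ln(1/w)\to T\in[0,\infty]$ and $u_0(0)$ converges in law to some $u_*$. By Proposition~\ref{survive}, $\av u\ge s_0/2$. So \eqref{balance} gives $|\eps|=O(w)$, and $T\le a$. If $T<\infty$, we may also assume that the limit $\zeta$ of Proposition~\ref{upper} exists.

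Suppose that $T<b$. Then $\eps=o(w)$, so \eqref{balance} gives $\zeta=1/2$. Proposition~\ref{upper} forces $T\ge\pi/4$, a contradiction. Hence $T\ge b$. By \eqref{flat} and stationarity, $P^Nu_0(0)$ also converges in law to $u_*$. Therefore $s_0\le u_*\le1-s_0$.

Take $0<\tau<T$, with $n$ and $\mathcal I$ as in Proposition~\ref{lower}. Again $P^nu_0(0)$ converges in law to $u_*$. Averaging that proposition over the stationary state gives
\[
\Pb\big(P^nu_0(0)\in\mathcal I\cup(1-\mathcal I)\big)\le2nw\,e^{o(\kappa)}\to0 .
\]
If $T>\pi/4$, we could take $\mathcal I=[s_0/2,1/2]$ and exclude every value of $u_*$. So $T=b$, which is the last assertion of the theorem. Letting $\tau\uparrow b$ shows that
\begin{equation}\label{supp}
\sin^2b\le u_*\le\cos^2b .
\end{equation}
This finishes the proof if $b=\pi/4$.

Let $b=a<\pi/4$. Proposition~\ref{upper} gives $\zeta\le\sin^2a<1/2$. By \eqref{balance},
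\[
\frac{\av{J^-}-\eps\av{u^2}}w=
\begin{cases}
\dfrac{\av{J^-}+|\eps|\av{u^2}}{2\av{J^-}+|\eps|\av u}&\text{if }\eps<0,\\[3mm]
\dfrac{\av{J^+}+\eps\av{u(1-u)}}{2\av{J^+}+\eps\av u}&\text{if }\eps>0.
\end{cases}
\]
The first ratio is a weighted mean of $1/2$ and $\av{u^2}/\av u$. The second is a weighted mean of $1/2$ and $\av{u(1-u)}/\av u$. It follows that $\E[u_*(u_*-\sin^2a)]\le0$ if $\eps<0$, and that $\E[u_*(\cos^2a-u_*)]\le0$ if $\eps>0$. By \eqref{supp}, $u_*=\sin^2a$ in the first case and $u_*=\cos^2a$ in the second. \qed

\subsection*{SI-5\quad Fluctuations}

We prove Theorem~\ref{fluct}. The state of a neuron can be written as $\one\{\mathcal U\le u_t(x)\}$, with independent uniform variables $\mathcal U$ for distinct (neuron, time) pairs. By Theorem~\ref{main}, it equals $\one\{\mathcal U\le s\}$ with probability $1-o(1)$. This gives (i).

For (ii), take $\tau<\tau'<b$ and $n=\lceil e^{\tau'\kappa}\rceil$. Apply \eqref{duh} from time $-n$:
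\[
\sum_t(\varphi_t,u_t)=(\Phi_{1-n},u_{-n})+\sum_{j>-n}(\Phi_j,\xi_j)+O_{L^1}\big(n(w+|\eps|)\big).
\]
The last term is exponentially small in $\kappa$, by Theorem~\ref{main}. Since $\varphi$ has sum zero, \eqref{llt} and \eqref{smooth} give
\[
\|\Phi_{-r}\|_1\le Ce^{\tau\kappa/2}/\sqrt r,\qquad\|\Phi_{-r}\|_\infty\le C/(Dr).
\]
So the first term is exponentially small, and so is the contribution of $j\le-n$ to $V(\varphi)$.

The middle term is a martingale with single-neuron jumps $O(\kappa^{-2})=o(V(\varphi)^{1/2})$. Its predictable quadratic variation is $\eta\sum_{j>-n}(\Phi_j^2,u_{j-1}(1-u_{j-1}))$. Divided by $V(\varphi)$, this converges to $s(1-s)$ in $L^1$, by Theorem~\ref{main}. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives the Gaussian limit.

For the two increments, $V(\varphi)$ equals respectively
\[
2\eta\sum_{r\ge1}\big(p_{2r}(0)-p_{2r}(x)\big)\qquad\text{and}\qquad\sum_{r\le t}g_r+\eta\sum_{r\ge1}\|p_{t+r}-p_r\|_2^2 .
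\]
By \eqref{llt}--\eqref{smooth}, both are $(4\tau+o(1))/\kappa$. \qed

\subsection*{SI-6\quad Annealed networks and high dimensions}

We prove Proposition~\ref{annealed}. At an annealed fixed point, Hoeffding's inequality gives
\[
|\eps|s=\E J\le C\,\Pb(\Lambda<0)\le Ce^{-cks^2}.
\]
Since $\ln(1/|\eps|)=o(k)$, this forces $s\to0$.

Equations \eqref{spde}, \eqref{balance} and \eqref{palm2} hold in every dimension. Assume $\av u>0$, and put $Z_t=\sum_{j\ge1}(1+\eps)^jP^j\xi_{t+1-j}$ and $K=u-Z$. Then $J_t=K_t-(1+\eps)PK_{t-1}$, so $\av{JK}\ge|\eps|\av{K^2}\ge|\eps|\av u^2$. Hence
\[
-\hat\E\,\sigma Z_0(0)\ge\frac{\av{J^-}+|\eps|\av u^2}{2\av{J^-}+|\eps|\av u}\ge\min(\av u,1/2).
\]
Let $v$ be the size of $Z_0(0)$. Since $w\ge|\eps|\av u$, inequality \eqref{palm2} gives
\[
\min(\av u,1/2)^2\le Cv\ln\frac C{|\eps|\av u}.
\]
In dimension $d$, Fourier inversion gives $\eta p_{2r}(0)\le Ck^{-1}r^{-d/2}$. So $v\le C/k$ for $d\ge3$, and $v\le Ck^{-1}\ln(1/|\eps|)$ for $d=2$. Under the respective hypotheses, $\av u\to0$. \qed

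\end{document}
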